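# ON THE SIGN CONDITION IN DUALITY WITH STRONG AND WEAK CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The duality theorem for ρ-convex programs assumes that a weighted sum of the moduli is nonnegative at every dual feasible point. Suppose that the data are continuous, the space is an infinite dimensional pre-Hilbert space, and the convex constraint set has an interior point. We show that the assumption can then always be met, with the same moduli, after a perturbation which is arbitrarily small on any given bounded part of the constraint set. In finite dimensions this is false as soon as one modulus is negative. The method also removes all critical points from a function with Lipschitz gradient on an infinite dimensional Hilbert space, with arbitrarily small changes in the function, its gradient and the Lipschitz constant.

2020 *Mathematics subject classification*: 90 C 26, 90 C 46, 90 C 48, 46 T 20.

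## 1. Introduction and preliminaries

We study the following program and its Wolfe dual.

(P) Minimize $f_0(x)$ subject to $x\in C$ and $f_i(x)\le 0$, $i=1,\dots,m$.

(D) Maximize $L(\xi,\lambda)=f_0(\xi)+\sum_{i=1}^m\lambda_if_i(\xi)$ subject to $\xi\in C$, $\lambda\in\mathbb R^m_+$ and
$$0\in\partial^*f_0(\xi)+\sum_{i=1}^m\lambda_i\partial^*f_i(\xi)-(C-\xi)^*.$$

The set $C$ is a nonempty convex subset of a real pre-Hilbert space $X$. Each $f_i:X\to\mathbb R$ is continuous and $\rho_i$-convex in the sense of Vial [12], that is, $f_i-\rho_i\|\cdot\|^2$ is convex. The modulus $\rho_i$ may have either sign. Jeyakumar [10, Theorem 3.2] carried the duality theorems of Wolfe [13] and Schechter [11] over to this pair under the *sign condition*

(S) $\quad\sigma(\lambda):=\rho_0+\sum_{i=1}^m\lambda_i\rho_i\ge 0$ for every feasible point $(\xi,\lambda)$ of (D).

Thus no Lagrangian with $\sigma(\lambda)<0$ may have a stationary point anywhere in $C$. We ask how restrictive this is. *Can (S) always be arranged by a small change in the data, the moduli being held fixed?* Suppose that $C$ has an interior point and that some $\rho_i$ is negative, so that (S) is not automatic. We prove that the answer is yes exactly when $X$ is infinite dimensional.

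The closest earlier result is that of Azagra and Cepedello Boiso [1]. They showed that continuous maps from a separable infinite dimensional Hilbert space into $\mathbb R^m$ are uniform limits of smooth maps without critical points. Extensions and related results are in [2, 3, 7, 8]. These theorems give no bound on the curvature of the approximations, so they do not preserve $\rho$-convexity. Our approximations are only of class $C^1$, but they keep each $\rho_i$. A second application of the construction gives a version of the theorem of [1] for real functions with Lipschitz gradient, with the best possible control of the Lipschitz constant.

The paper is arranged as follows. Section 2 shows that (S) is a real restriction in finite dimensions. Section 3 contains the main construction. In Section 4 we prove the density theorem and draw its consequences for duality. Section 5 treats single functions.

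We write $H$ for the completion of $X$ and identify $X'$ with $H$. Then $(C-\xi)^*$ is the set of $v\in H$ with $\langle v,x-\xi\rangle\ge0$ for all $x\in C$. If $f=h+\rho\|\cdot\|^2$ with $h$ continuous and convex, the local subdifferential is $\partial^*f(x)=\partial h(x)+2\rho x$. A function is $C^1$ if it is Fréchet differentiable with continuous gradient $X\to H$. We put $t^+=\max(t,0)$. Standard facts on conjugates, nearest point maps and Moreau envelopes may be found in [4].

By the sum rule for convex subdifferentials, $(\xi,\lambda)\in C\times\mathbb R_+^m$ is feasible for (D) if and only if the directional derivative of $L(\cdot,\lambda)$ at $\xi$ is nonnegative along $x-\xi$ for all $x\in C$. So every local minimizer of $L(\cdot,\lambda)$ on $C$ gives a feasible point. Conversely, if $(\xi,\lambda)$ is feasible and $\sigma(\lambda)\ge0$, then $L(\cdot,\lambda)$ is convex and $\xi$ minimizes it on $C$. In particular, (S) implies the weak duality inequality $\sup(\mathrm D)\le\inf(\mathrm P)$ of [10, Theorem 3.1].

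Two lemmas will be needed. The first is a special case of a theorem of Ernst and Théra [6] on unsolvable linear variational inequalities. We give a direct proof.

**LEMMA 1.1.** *In an infinite dimensional Hilbert space, every ball about the origin contains a nonempty closed convex set $K$ whose nearest point map $\pi$ satisfies*
$$\pi(cw)\ne w\qquad(w\in K,\ c>1).\tag{1}$$
*In particular, $0\notin K$.*

PROOF. For $c>1$, the equation $\pi(cw)=w$ says that $w$ maximizes $\langle w,\cdot\rangle$ on $K$. This property is unaffected by dilations and linear isometric embeddings, so one bounded example in $L^2(0,1)$ suffices. Take the weakly compact convex set
$$K=\{1-t^2+tu(t):\ \|u\|\le1\}.$$
Suppose that $w=1-t^2+tu$ maximizes $\langle w,\cdot\rangle$ on $K$. Since $(1-t^2)/t\notin L^2(0,1)$, we have $w\ne0$. Hence $s=\|tw\|>0$, and maximality gives $u=tw/s$. Thus $\|u\|=1$ and
$$(s-t^2)\,u(t)=t(1-t^2)\quad\text{almost everywhere}.$$
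If $s<1$, then $u$ is not square integrable near $\sqrt s$. If $s\ge1$, then $0\le u(t)\le t$, so $\|u\|<1$. Both cases are impossible. ∎

**LEMMA 1.2.** *Let $(p_n)$ be a sequence of $\rho$-convex $C^1$ functions on $X$, and let $\delta_n>0$. Suppose that for each point there are a neighbourhood $V$ and an index $n$ such that $p_j\le p_n-2\delta_n$ on $V$ for all large $j$. Then there is a $\rho$-convex $C^1$ function $p$ with*
$$\sup_n\,(p_n-\delta_n)\le p\le\sup_n p_n,$$
*such that each $\nabla p(x)$ is a convex combination of finitely many of the $\nabla p_n(x)$.*

PROOF. We use the usual quadratic smoothing of a maximum. Put
$$p(x)=\sup_\theta\sum_j\big(\theta_jp_j(x)-\delta_j\theta_j^2\big),$$
where $\theta$ runs over the finitely supported probability vectors. The two inequalities are clear. Hence $p$ is finite, and it is $\rho$-convex as a supremum of $\rho$-convex functions.

Let $p_j\le p_n-2\delta_n$ on $V$ for all $j>J$, where $J\ge n$. Move the total weight $t$ of the indices $j>J$ to the index $n$. On $V$, this raises $\sum\theta_jp_j$ by at least $2\delta_nt$. It raises $\sum\delta_j\theta_j^2$ by at most $\delta_nt(2\theta_n+t)\le2\delta_nt$. So only the indices $j\le J$ are needed, and $p=\Phi(p_1,\dots,p_J)$ on $V$. Here $\Phi$ is the conjugate of a strongly convex function on the unit simplex of $\mathbb R^J$. It is therefore $C^1$, with gradient in that simplex, and the chain rule completes the proof. ∎

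## 2. The finite dimensional case

The two results of this section are elementary and are included for comparison. The first uses the classical quadratic penalty argument.

**THEOREM 2.1.** *Let $X$ be finite dimensional, let $C$ be closed, and let $\rho_j>0$ for some $j\in\{0,\dots,m\}$. If* (S) *holds, then $\sup(\mathrm D)=\inf(\mathrm P)$.*

PROOF. For some $\kappa$ we have $f_i(x)\ge\rho_i\|x\|^2-\kappa(1+\|x\|)$ for all $i$ and $x$. Hence, for $k=1,2,\dots$, the function $F_k=f_0+k\sum_{i\ge1}(f_i^+)^2$ is coercive. Let $x_k$ minimize it on $C$, and put $\lambda_i=2kf_i(x_k)^+$. The functions $F_k$ and $L(\cdot,\lambda)$ have the same directional derivatives at $x_k$. Thus $(x_k,\lambda)$ is feasible for (D), and
$$F_k(x_k)\le L(x_k,\lambda)\le\sup(\mathrm D).$$

Suppose that $\sup(\mathrm D)<\infty$. Then $(x_k)$ is bounded, and a cluster point $x\in C$ satisfies $F_l(x)\le\sup(\mathrm D)$ for every $l$. So $x$ is feasible for (P) and $f_0(x)\le\sup(\mathrm D)$. Therefore $\inf(\mathrm P)\le\sup(\mathrm D)$ in all cases. Weak duality gives equality. ∎

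**THEOREM 2.2.** *Let $X$ be finite dimensional, let $a\in\operatorname{Int}C$, and let some $\rho_i$ be negative. Put $f_i(x)=\|x-a\|+\rho_i\|x-a\|^2$ for $i=0,\dots,m$. There is a closed ball in $C$ such that* (S) *fails for all continuous $\rho_i$-convex data which are uniformly close enough to the $f_i$ on that ball.*

PROOF. Choose $\lambda\ge0$ with $\sigma(\lambda)<0$. The function $L(\cdot,\lambda)$ vanishes at $a$ and equals a positive constant on the boundary of a small closed ball about $a$ contained in $C$. For nearby data, the Lagrangian attains its minimum over this compact ball at an interior point $\xi$. Then $(\xi,\lambda)$ is dual feasible. ∎

REMARK 2.1. If $C$ is compact, in any dimension, every $L(\cdot,\lambda)$ attains its minimum on $C$. In that case (S) holds only when all $\rho_i\ge0$.

## 3. Approximation of convex functions

From now on $X$ is infinite dimensional. Fix an orthogonal decomposition $H=\bigoplus_{k\ge1}H_k$ into infinite dimensional closed subspaces, and write $x_k$ for the component of $x$ in $H_k$. Let $P_n$ be the orthogonal projection onto $H_1\oplus\dots\oplus H_n$, and let $Q_n=I-P_n$.

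By Lemma 1.1, choose closed convex sets $K_k\subset H_k$, lying in the ball of radius $2^{-k}$ about the origin, whose nearest point maps $\pi_k:H_k\to K_k$ satisfy (1). Define nonlinear maps $A,B:H\to H$ by
$$
\begin{aligned}
(Ax)_k&=x_k-\pi_k(x_k), & (Bx)_k&=0 &&(k\text{ odd}),\\
(Ax)_k&=x_k, & (Bx)_k&=\pi_k(kx_k) &&(k\text{ even}).
\end{aligned}
$$
Let $E(x)$ be the set of $v\in H$ for which there exist $\alpha,\beta>0$ with
$$v_k=\alpha(Ax)_k+\beta(Bx)_k\quad\text{for all large }k.$$
This set is closed under addition and under multiplication by positive numbers. That fact will let us treat all the Lagrangians of a program at once.

**LEMMA 3.1.** *If $x\in H$ and $\tau>0$, then $\tau x\notin E(x)$.*

PROOF. Suppose that $\tau x_k=\alpha(Ax)_k+\beta(Bx)_k$ for all large $k$, where $\alpha,\beta>0$.

If $\alpha>\tau$, take a large odd $k$ and put $w=\pi_k(x_k)$. Then $\tau x_k=\alpha(x_k-w)$, so $x_k=cw$ with $c=\alpha/(\alpha-\tau)>1$. This contradicts (1).

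If $\alpha\le\tau$, take a large even $k$ and put $w=\pi_k(kx_k)$. Then $\beta w=(\tau-\alpha)x_k$. Since $w\neq0$, we have $\alpha<\tau$, and $kx_k=cw$ with $c=k\beta/(\tau-\alpha)$. For large $k$ we have $c>1$, which again contradicts (1). ∎

The next lemma is the main step. We take a locally finite maximum of functions, each of which is the sum of a function of $P_nx$, a small term measuring $Q_nx$, and a small constant decreasing with $n$. This device is adapted from the approximation of norms by Deville, Fonf and Hájek [5] and by Hájek and Talponen [9]. The idea of avoiding critical points by confining the derivative to a thin set occurs in [8], for spaces containing $c_0$. Here the terms in $Q_nx$ are chosen so that the gradient lies in $E(x)$.

**LEMMA 3.2.** *Let $h:X\to\mathbb R$ be continuous and convex, and let $\varepsilon>0$. There is a convex $C^1$ function $\hat h:X\to\mathbb R$ such that, for all $x\in X$,*
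$$|\hat h(x)-h(x)|\le\varepsilon(1+\|x\|)\qquad\text{and}\qquad\nabla\hat h(x)\in E(x).$$

PROOF. Put $\eta=\varepsilon/5$ and $\delta_n=2^{-n}\eta$.

*Step 1: convex functions associated with $A$ and $B$.* Let $M_n$ be the set of $z\in H$ with $z_k\in K_k$ for odd $k>n$ and $z_k=0$ for all other $k$. It is closed and convex, and its elements have norm at most $2^{-n}$. The function $d_n(x)=\operatorname{dist}(Q_nx,M_n)$ is convex. Nearest points in $M_n$ are found componentwise, so $d_n^2$ is $C^1$ with gradient $2Q_nAx$. Hence $N_n=(d_n^2+4^{-n})^{1/2}$ is convex and $C^1$, with
$$\nabla N_n(x)=\frac{Q_nAx}{N_n(x)},\qquad \|Q_nx\|-2^{-n}\le N_n(x)\le\|Q_nx\|+2^{1-n}.\tag{2}$$

Next put
$$b(x)=\sum_{k\text{ even}}\ \max_{z\in K_k}\Big(\langle x_k,z\rangle-\frac{\|z\|^2}{2k}\Big).$$
The $k$th term is convex and $C^1$. Its gradient is $\pi_k(kx_k)$, which has norm at most $2^{-k}$. Thus $b$ is convex and $C^1$, with
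$$\nabla b(x)=Bx,\qquad |b(x)|\le1+\|x\|.\tag{3}$$

*Step 2: functions of $P_nx$.* Let $\mathcal L_n$ be the set of affine functions $\ell=\langle v,\cdot\rangle+c$ on $H$ such that
$$\ell\le h\ \text{ on }X,\qquad\|v\|\le n,\qquad\|Q_nv\|\le\eta.$$
These sets increase with $n$. Since $Q_nv\to0$ for each $v$, every continuous affine minorant of $h$ belongs to $\mathcal L_n$ for large $n$. Discard the finitely many $n$ for which $\mathcal L_n$ is empty, and put
$$u_n(x)=\sup_{\ell\in\mathcal L_n}\ell(P_nx)\qquad(x\in H).$$
This function is finite, because $c\le h(0)$. It is convex and $n$-Lipschitz, and it depends only on $P_nx$. A Moreau envelope of $u_n$ with small parameter is a convex $C^1$ function $h_n$, also depending only on $P_nx$, with $u_n-\delta_n\le h_n\le u_n$.

For $\ell\in\mathcal L_n$ we have $|\ell(P_nx)-\ell(x)|=|\langle Q_nv,Q_nx\rangle|\le\eta\|Q_nx\|$. Therefore
$$h_n(x)\le h(x)+\eta\|Q_nx\|\qquad(x\in X).\tag{4}$$
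At each $x\in X$ the function $h$ has a subgradient, so some continuous affine minorant agrees with $h$ at $x$. Hence there is an index $n(x)$ such that
$$h_n(x)\ge h(x)-\eta\|Q_nx\|-\delta_n\qquad(n\ge n(x)).\tag{5}$$

*Step 3: a locally finite maximum.* Put $p_n=h_n+\eta N_n+6\delta_n$. These functions are convex and $C^1$. For $x\in X$, the estimates (2), (4) and (5) give
$$p_n(x)\le h(x)+2\eta\|Q_nx\|+8\delta_n\quad\text{for all }n,\tag{6}$$
$$p_n(x)\ge h(x)+4\delta_n\quad\text{for }n\ge n(x).\tag{7}$$

Fix $x\in X$ and $n=n(x)$. By (7) and continuity, there is a neighbourhood $V$ of $x$ in $X$ such that $p_n(y)\ge h(y)+3\delta_n$ and $2\eta\|y-x\|\le\delta_n/2$ for $y\in V$. For all large $j$ we have $2\eta\|Q_jx\|+8\delta_j\le\delta_n/2$. For these $j$, (6) yields
$$p_j(y)\le h(y)+\delta_n\le p_n(y)-2\delta_n\qquad(y\in V).$$
So Lemma 1.2 applies with $\rho=0$. By (6) and (7), the resulting convex $C^1$ function $p$ satisfies
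$$h(x)\le p(x)\le h(x)+2\eta\|x\|+4\eta.\tag{8}$$

For $k>n$, the $k$th component of $\nabla h_n(x)$ is zero, so that of $\nabla p_n(x)$ is $\eta(Ax)_k/N_n(x)$. Now $\nabla p(x)$ is a finite convex combination of the $\nabla p_n(x)$. Hence there is $\alpha>0$, depending on $x$, such that $(\nabla p(x))_k=\alpha(Ax)_k$ for all large $k$.

Finally, put $\hat h=p+\eta b$. By (3) we have $\nabla\hat h(x)\in E(x)$, and by (3) and (8) we have $|\hat h(x)-h(x)|\le5\eta(1+\|x\|)$. ∎

## 4. The density results

Write $(\mathrm P_g)$ and $(\mathrm D_g)$ for the programs obtained on replacing each $f_i$ by $g_i$. Condition (S) for this pair always refers to the original numbers $\rho_i$.

**THEOREM 4.1** (*Density*). *Let $X$ be an infinite dimensional pre-Hilbert space. Let $f_i:X\to\mathbb R$ be continuous and $\rho_i$-convex for $i=0,\dots,m$, and let $\varepsilon>0$.*

(a) *If $C=X$, there are $\rho_i$-convex $C^1$ functions $g_i$ on $X$ such that $(\mathrm D_g)$ satisfies* (S) *and*
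$$|g_i(x)-f_i(x)|\le\varepsilon(1+\|x\|)\qquad(x\in X).$$

(b) *If $C$ is convex with nonempty interior and $R>0$, there are $\rho_i$-convex $C^1$ functions $g_i$ on $X$ such that $(\mathrm D_g)$ satisfies* (S) *and*
$$|g_i(x)-f_i(x)|\le\varepsilon\qquad(x\in C,\ \|x\|\le R).$$

PROOF. (a) Apply Lemma 3.2 to each $h_i=f_i-\rho_i\|\cdot\|^2$, and put $g_i=\hat h_i+\rho_i\|\cdot\|^2$. If $(\xi,\lambda)$ is feasible for $(\mathrm D_g)$, then the gradient of the Lagrangian vanishes at $\xi$. Thus
$$-2\sigma(\lambda)\,\xi=\nabla\hat h_0(\xi)+\sum_{i=1}^m\lambda_i\nabla\hat h_i(\xi)\in E(\xi).\tag{9}$$
Lemma 3.1 gives $\sigma(\lambda)\ge0$.

(b) We first add a convex term which keeps dual feasible points off the boundary of $C$. Translations preserve $\rho$-convexity, so after enlarging $R$ we may assume that $0\in\operatorname{Int}C$. Let $\mu$ be the Minkowski functional of $C$, and put
$$\nu(x)=\mu(x)+(\|x\|-R)^+.$$
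This function is continuous, convex and nonnegative, and $\nu(0)=0$. Put $h_i=f_i-\rho_i\|\cdot\|^2$. Choose $\kappa\ge0$ with $h_i(x)-h_i(0)\ge-\kappa\|x\|$ for all $i$ and $x$. Then choose an integer $l\ge2$ with
$$\frac{\varepsilon l}{4(1+R)^2}>\kappa+2+2\max_i|\rho_i|.\tag{10}$$

The convex function $q=\nu^l$ satisfies $0\le q\le1$ on $\{x\in C:\|x\|\le R\}$. If $x\notin\operatorname{Int}C$, then $\nu(x)\ge1+(\|x\|-R)^+$, and so
$$q(x)\ge\frac{(1+\|x\|)^2}{(1+R)^2}.\tag{11}$$

Let $\hat h_i$ be obtained by applying Lemma 3.2 to $h_i+\frac\varepsilon2q$, with accuracy $\eta=\min\{1/l,\ \varepsilon/(2+2R)\}$. The functions $g_i=\hat h_i+\rho_i\|\cdot\|^2$ are then as close to the $f_i$ as required.

Let $x\notin\operatorname{Int}C$ and $y=(1-1/l)x$. Convexity of $h_i$ and $\nu$ gives
$$l\,[h_i(x)-h_i(y)]\ge h_i(x)-h_i(0),\qquad q(y)\le(1-1/l)^lq(x)\le\tfrac12q(x).$$
Using also the convexity of $\hat h_i$, we obtain
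$$
\begin{aligned}
\langle\nabla g_i(x),x\rangle&\ge l\,[\hat h_i(x)-\hat h_i(y)]+2\rho_i\|x\|^2\\
&\ge\tfrac{\varepsilon l}{4}\,q(x)-\kappa\|x\|-2(1+\|x\|)-2|\rho_i|\,\|x\|^2&&(\text{since }l\eta\le1)\\
&>0&&(\text{by (10) and (11)}).
\end{aligned}
$$
So every Lagrangian has negative derivative at $x$ in the direction of the point $0\in C$. It follows that each feasible $(\xi,\lambda)$ of $(\mathrm D_g)$ has $\xi\in\operatorname{Int}C$. Then (9) holds, and $\sigma(\lambda)\ge0$ by Lemma 3.1. ∎

REMARK 4.1. When some $\rho_i$ is negative, the error in (a) cannot be improved to $o(\|x\|)$ as $\|x\|\to\infty$. Take $f_i=\rho_i\|\cdot\|^2$. Each $g_i-f_i$ would be convex and $o(\|x\|)$, hence constant. Then $(0,\lambda)$ would be dual feasible for every $\lambda\ge0$.

The sign condition at a single Kuhn Tucker multiplier does not give duality between (P) and (D). For example, let $C=X$, $f_0=-\|x\|^2$ and $f_1=\|x\|^2-1$, with $\rho_0=-1$ and $\rho_1=1$. Each unit vector is optimal, with value $-1$ and multiplier $1$, and $\sigma(1)=0$. Yet $(0,0)$ is dual feasible with value $0$. The next theorem shows that in infinite dimensions a small perturbation removes this defect.

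**THEOREM 4.2** (*Strong Duality after Perturbation*). *Let $X$ be an infinite dimensional Hilbert space, and let $C$ be closed and convex with nonempty interior. Suppose that $a$ is feasible for* (P), *that $(a,\bar\lambda)$ is feasible for* (D), *that $\bar\lambda_if_i(a)=0$ for $i=1,\dots,m$, and that $\sigma(\bar\lambda)\ge0$. Then the functions $g_i$ in Theorem* 4.1(b) *can be chosen with the following further property. For some $a'$ with $\|a'-a\|<\varepsilon$, the point $a'$ is optimal for $(\mathrm P_g)$, the pair $(a',\bar\lambda)$ is optimal for $(\mathrm D_g)$, and the two optimal values coincide.*

PROOF. We may assume that $R\ge\|a\|+1$. Choose $0<r<\min(\varepsilon,1)$ so that $|f_i(x)-f_i(a)|\le\varepsilon/4$ for all $i$ whenever $\|x-a\|\le r$. Put $\gamma=\varepsilon/(8R)$. Apply Theorem 4.1(b) to the functions
$$f_0+\gamma\|\cdot-a\|,\quad f_1,\ \dots,\ f_m,$$
with an accuracy $\eta\le\varepsilon/4$ such that $2\eta(1+\sum\bar\lambda_i)<\gamma r$.

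Since $\sigma(\bar\lambda)\ge0$, the point $a$ minimizes $L(\cdot,\bar\lambda)$ on $C$, and $G=g_0+\sum\bar\lambda_ig_i$ is convex. The choice of $\eta$ gives $G(x)>G(a)$ for $x\in C$ with $\|x-a\|=r$. Hence $G$ attains its minimum over the weakly compact set $\{x\in C:\|x-a\|\le r\}$ at a point $a'$ with $\|a'-a\|<r$. Thus $(a',\bar\lambda)$ is feasible for $(\mathrm D_g)$.

For $i\ge1$, add to $g_i$ the constant $f_i(a)-g_i(a')$, whose absolute value is at most $\varepsilon/2$. The dual feasible set is unchanged, so (S) still holds. Every $g_i$, including $g_0$, is within $\varepsilon$ of $f_i$ on $\{x\in C:\|x\|\le R\}$.

Now $g_i(a')=f_i(a)$ for $i\ge1$. So $a'$ is feasible for $(\mathrm P_g)$, and the dual objective at $(a',\bar\lambda)$ equals $g_0(a')$. Weak duality shows that both points are optimal. ∎

REMARK 4.2. Theorem 2.1 fails in every infinite dimensional Hilbert space, even for strictly feasible $C^1$ programs. Apply Theorem 4.1(a) with $\varepsilon=1/10$ to
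$$f_0=3\|x\|-\|x\|^2,\qquad f_1=\|x\|^2-1,\qquad\rho_0=-1,\quad\rho_1=1.$$
Then $g_1(0)\le-9/10$. A feasible point of $(\mathrm P_g)$ has norm at most $2$, so $\inf(\mathrm P_g)\ge-3/10$. The dual is feasible, because the Lagrangian is strongly convex for $\lambda>1$. By (S), every dual feasible $(\xi,\lambda)$ has $\lambda\ge1$, and $\xi$ minimizes the Lagrangian. Its value is therefore at most $g_0(0)+\lambda g_1(0)\le-8/10$. The duality gap is at least $1/2$.

## 5. Functions without critical points

Taking $m=0$ in Theorem 4.1(a), we can remove all critical points from a continuous $\rho$-convex function with $\rho<0$, keeping $\rho$, at the cost of an error $\varepsilon(1+\|x\|)$. If an arbitrarily small loss in $\rho$ is allowed, the approximation can be made uniform on the whole space.

**THEOREM 5.1.** *Let $X$ be an infinite dimensional pre-Hilbert space, and let $f:X\to\mathbb R$ be continuous and $\rho$-convex. Let $\rho'<\min(\rho,0)$ and $\varepsilon>0$. There is a $\rho'$-convex $C^1$ function $g$ such that $|g(x)-f(x)|\le\varepsilon$ and $\nabla g(x)\ne0$ for all $x\in X$.*

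PROOF. Lowering $\rho$ if necessary, assume that $\rho'<\rho<0$. Choose $\delta>0$ with $4\delta\le\varepsilon$, $\delta\le\rho-\rho'$ and $\delta<-2\rho$. For $j=1,2,\dots$, put
$$r(x)=(1+\|x\|^2)^{1/2},\qquad\psi_j(x)=\big(1+(r(x)-j)^2\big)^{1/2}.$$
Then $\nabla\psi_j(x)=c_j(x)x$ with $|c_j(x)|\le1$. The first two derivatives of $r$, and those of $s\mapsto(1+s^2)^{1/2}$, have norm at most $1$. So the Hessian of $\psi_j$ has norm at most $2$, and $-\delta\psi_j$ is $(-\delta)$-convex. Also
$$1+\|x\|\le2r(x)\le2(j+1)\psi_j(x).$$

Put $h=f-\rho\|\cdot\|^2$. By Lemma 3.2 there are convex $C^1$ functions $\hat h_j$ with $|\hat h_j-h|\le\frac12\delta\psi_j$ and $\nabla\hat h_j(x)\in E(x)$ for all $x$. The functions $p_j=\hat h_j+\rho\|\cdot\|^2-\delta\psi_j$ are $\rho'$-convex, and
$$f-\tfrac32\delta\psi_j\le p_j\le f-\tfrac12\delta\psi_j.$$
Since $\psi_j\to\infty$ uniformly on bounded sets, Lemma 1.2 applies with all $\delta_j=\delta$. Let $g$ be the function it provides. For each $x$ there is a $j$ with $\psi_j(x)\le2$, so $f-4\delta\le g\le f$.

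Finally, $\nabla g(x)$ is a finite convex combination of the $\nabla p_j(x)$. Hence $\nabla g(x)=v-\tau x$, where $v\in E(x)$ and $\tau\ge-2\rho-\delta>0$. By Lemma 3.1, this vector is not zero. ∎

**COROLLARY 5.1.** *Let $F$ be a real function on an infinite dimensional Hilbert space $H$ whose gradient is $\Lambda$-Lipschitz. Let $\Lambda'>\Lambda$ and $\varepsilon>0$. There is a function $G$ with $\Lambda'$-Lipschitz gradient such that, for all $x\in H$,*
$$|G(x)-F(x)|\le\varepsilon,\qquad\|\nabla G(x)-\nabla F(x)\|\le\varepsilon,\qquad\nabla G(x)\ne0.$$

PROOF. By scaling we may assume that $\Lambda<\Lambda'=1$. We use the following standard fact [4]. A proper lower semicontinuous convex function is finite and has a $\beta$-Lipschitz gradient if and only if its conjugate is $\frac1{2\beta}$-convex. In that case $\beta^{-1}$ times the gradient is firmly nonexpansive.

The function $\varphi=F+\frac12\|\cdot\|^2$ is strongly convex and has a $(1+\Lambda)$-Lipschitz gradient. Hence $f=\varphi^*-\frac12\|\cdot\|^2$ is finite, continuous and $\rho$-convex, where
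$$\rho=\frac1{2(1+\Lambda)}-\frac12>-\frac14.$$
Given $\eta>0$, Theorem 5.1 provides a $(-\frac14)$-convex $C^1$ function $g$ without critical points such that $|g-f|\le\eta$. Put
$$\psi=\big(g+\tfrac12\|\cdot\|^2\big)^*,\qquad G=\psi-\tfrac12\|\cdot\|^2.$$

Since $g+\frac12\|\cdot\|^2$ is $\frac14$-convex, $\frac12\nabla\psi$ is firmly nonexpansive. So $\nabla G=\nabla\psi-I$ is $1$-Lipschitz. If $\nabla G(x)=0$, then $\nabla\psi(x)=x$. By conjugacy this gives $x=\nabla g(x)+x$, which is impossible.

Conjugation does not increase uniform distances, and $\varphi^{**}=\varphi$. Thus $u=G-F=\psi-\varphi$ satisfies $|u|\le\eta$. As $\nabla u$ is $2$-Lipschitz, Taylor's formula gives $t\|\nabla u(x)\|\le2\eta+t^2$ for all $t>0$. Hence $\|\nabla u(x)\|\le2\sqrt{2\eta}$, and it remains to take $\eta$ small. ∎

REMARK 5.1. The corollary is false with $\Lambda'=\Lambda$. If $F=-\frac\Lambda2\|\cdot\|^2$, then $G-F$ would be convex and bounded, hence constant, and $0$ would be a critical point of $G$. The function $\rho\|\cdot\|^2$, with $\rho\le0$, shows in the same way that Theorem 5.1 is false with $\rho'=\rho$.

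## References

[1] D. Azagra and M. Cepedello Boiso, 'Uniform approximation of continuous mappings by smooth mappings with no critical points on Hilbert manifolds', *Duke Math. J.* **124** (2004), 47–66.

[2] D. Azagra, T. Dobrowolski and M. García-Bravo, 'Smooth approximations without critical points of continuous mappings between Banach spaces, and diffeomorphic extractions of sets', *Adv. Math.* **354** (2019); arXiv:1811.07587.

[3] D. Azagra and M. Jiménez-Sevilla, 'Approximation by smooth functions with no critical points on separable Banach spaces', *J. Funct. Anal.* **242** (2007), 1–36.

[4] H. H. Bauschke and P. L. Combettes, *Convex analysis and monotone operator theory in Hilbert spaces*, 2nd ed. (Springer, Cham, 2017).

[5] R. Deville, V. P. Fonf and P. Hájek, 'Analytic and $C^k$ approximations of norms in separable Banach spaces', *Studia Math.* **120** (1996), 61–74.

[6] E. Ernst and M. Théra, 'A converse to the Lions–Stampacchia theorem', *ESAIM Control Optim. Calc. Var.* **15** (2009), 810–817.

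[7] M. García-Bravo, 'Extraction of critical points of smooth functions on Banach spaces', *J. Math. Anal. Appl.* **482** (2020); arXiv:1905.04087.

[8] P. Hájek and M. Johanis, 'Smooth approximations without critical points', *Cent. Eur. J. Math.* **1** (2003), 284–291.

[9] P. Hájek and J. Talponen, 'Smooth approximations of norms in separable Banach spaces', *Q. J. Math.* **65** (2014), 957–969.

[10] V. Jeyakumar, 'On subgradient duality with strong and weak convex functions', *J. Austral. Math. Soc. Ser. A* **40** (1986), 143–152.

[11] M. Schechter, 'More on subgradient duality', *J. Math. Anal. Appl.* **71** (1979), 251–262.

[12] J. P. Vial, 'Strong and weak convexity of sets and functions', *Math. Oper. Res.* **8** (1983), 231–259.

[13] P. Wolfe, 'A duality theorem for nonlinear programming', *Quart. Appl. Math.* **19** (1961), 239–244.
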